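# Near-tight Bounds for Bi-criteria Robust Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study coresets for Euclidean $(k,z)$-clustering with $m$ outliers when the number of outliers may be violated by an additive *slack* $\Delta\le m$. Without slack, Huang, Jiang, Lou and Wu showed that $O(m)+\mathrm{poly}(k/\epsilon)$ points suffice and that $\Omega(m)$ points are needed. We show that, in high dimension, the $\Omega(m)$ bound persists for every $\Delta\le k/\epsilon$. Beyond this threshold it becomes $\Omega(km/(\epsilon\Delta))$, and $\tilde O(km/(\epsilon\Delta)+k\epsilon^{-z-2})$ points suffice.

More generally, for every fixed $z\ge1$, all sufficiently small $\epsilon$ and all $k,m,\Delta$, we determine the optimal coreset size up to polylogarithmic factors. Here coresets are weighted subsets of the input, and the worst case is over all dimensions. For relative slack $\Delta=\beta m$, the size is bounded independently of $m$ and is near-linear in $1/\beta$. For $\beta\ge\epsilon$, it matches the optimal size for clustering without outliers up to polylogarithmic factors.

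## 1 Introduction

We determine how much smaller a coreset for robust clustering can be if it may violate the number of outliers.

**Robust Clustering.** In $(k,z,m)$-Robust Clustering [CKMN01], we are given a dataset $X$ of $n$ points in $\mathbb R^d$ and look for a set $C$ of $k$ centers minimizing
$$\mathrm{cost}^{(m)}(X,C):=\min_{L\subseteq X,\ |L|=m}\ \sum_{x\in X\setminus L}\mathrm{dist}(x,C)^z .$$
The cases $z=1$ and $z=2$ are $k$-Median and $k$-Means with outliers. The case $m=0$ is *vanilla* clustering.

**Coresets.** An $\epsilon$-coreset is a weighted subset of $X$ that preserves this objective within a factor $1\pm\epsilon$ for every $C$. For vanilla clustering, the optimal size is $\tilde\Theta(Q)$ [CLSS22, CLS+22, HLW24, HHLX26, PSS26], where
$$Q:=k\epsilon^{-2}\min\{\epsilon^{-z},\,k^{z/(z+2)}\}.$$
For robust clustering, Huang, Jiang, Lou and Wu [HJLW23] obtained size $O(m)+\mathrm{poly}(k/\epsilon)$ and proved that the term $m$ is unavoidable. P. Huang, Li and Wu [HLW26] recently found the optimal size up to polylogarithmic factors.

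**Violating the Number of Outliers.** When a constant fraction of the data is noise, $m$ points is hardly a compression. One may then prefer the bi-criteria guarantee
$$(1-\epsilon)\,\mathrm{cost}^{(m+\Delta)}(S,C)\le \mathrm{cost}^{(m)}(X,C)\le(1+\epsilon)\,\mathrm{cost}^{(m-\Delta)}(S,C),\tag{1}$$
which [HJLW23] contrast with their exact one. Uniform sampling gives a guarantee of this kind with $\tilde O(kd\,(n/\Delta)^2)$ points [FL11, HJLW18].

The lower bound of [HJLW23] uses an instance with a single inlier, so it says little about this relaxation. We therefore ask: how much slack is needed to go below $m$ points, and how fast does the size drop afterwards?

### 1.1 Our contributions

The answer is governed by
$$m_\Delta:=\min\Big\{m,\ \frac{km}{\epsilon\Delta}\Big\}.$$
Throughout, $z\ge1$ is fixed, $k,m\ge 1$ and $0\le\Delta\le m$. Coresets are subsets of the input with arbitrary nonnegative weights, and the dimension is unrestricted.

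**Theorem 1.1** (see Theorem 4.1). *For every $\epsilon\le1/33$, there is a dataset on which every weighted subset satisfying (1) for all $C$ has size $\Omega(m_\Delta)$.*

So the linear dependence on $m$ remains even if $k/\epsilon$ outliers may be miscounted. Our main result shows that this threshold and the subsequent decay are tight up to polylogarithmic factors. It also identifies the remaining terms.

**Theorem 1.2** (Informal; see Theorems 3.1 and 4.2). *Let $\epsilon$ be at most a small constant depending on $z$. If $z\le2$ or $\Delta\ge k/\epsilon$, then the optimal worst-case size of a coreset satisfying (1) is*
$$\tilde\Theta\Big(m_\Delta+k\epsilon^{-2}\min\big\{\epsilon^{-z},\ (k+\epsilon^2m_\Delta)^{z/(z+2)}\big\}\Big).\tag{2}$$
*In the remaining range, it is given by Lemma 2.3(b), again up to polylogarithmic factors.*

Here $\tilde\Theta(f)$ hides factors polylogarithmic in $f$. For $\Delta=0$, these bounds are due to [HLW26], with better logarithmic factors. Our contribution is the dependence on $\Delta$. For $k$-Median and $k$-Means it has a simple description: slack $\Delta$ is worth as much as reducing the number of outliers from $m$ to $m_\Delta$.

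**Relative Slack.** For $\Delta=\beta m$ with $0<\beta\le1$, we obtain size
$$\tilde O\Big(\frac{k}{\epsilon\beta}+k\epsilon^{-2}\min\big\{\epsilon^{-z},\ (k+k\epsilon/\beta)^{z/(z+2)}\big\}\Big).$$
This is independent of $n$, $m$ and $d$, and it is tight up to polylogarithmic factors once $m\ge k/(\epsilon\beta)$. It has three consequences.

- With $\beta=\epsilon$, the size is $\tilde O(Q)$, however many outliers there are.
- The term $1/\beta$ cannot be isolated in the way that [HJLW23] isolate $m$. No bound of the form $O(1/\beta)+f(k,\epsilon)$ holds.
- There can be an intermediate phase. For $k$-Median with $\epsilon\le k^{-1/2}$, the bound is as follows, up to polylogarithmic factors.

| relative slack | size |
|---|---|
| $\epsilon\le\beta\le1$ | $k^{4/3}\epsilon^{-2}$ |
| $\epsilon/\sqrt k\le\beta\le\epsilon$ | $k^{4/3}\epsilon^{-5/3}\beta^{-1/3}$ |
| $\beta\le\epsilon/\sqrt k$ | $k\epsilon^{-1}\beta^{-1}$ |

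### 1.2 Technical Overview

As in [HLW26], we use duality to replace the robust cost by the truncated cost $\sum_x\min\{\mathrm{dist}(x,C)^z,\tau\}$. Slack $\Delta$ then allows an additive error of $\Delta\tau$.

Our algorithm repeatedly pairs up points and moves weight within each pair in a random direction. Halving along a matching is classical in discrepancy theory [MWW93, Phi13]. Iterating removes the dependence on $n$, as in [BJKW21]. The pairing depends on whether most of the current points are outliers of an approximate solution.

**Handling Outliers.** Worst-case exact constructions keep all these outliers. We have to compress them, although they have no cluster structure. We pair them greedily, closest pair first. For every $C$ and every radius, at most $k$ pairs then jump from deep inside the balls around $C$ to outside them. Every other crossing pair can be charged to the cost of the inliers.

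If the points have weight $u$ and the inliers cost $I$, the error is about
$$ku\tau+\sqrt{ku\tau I}\ \lesssim\ \epsilon I+ku\tau/\epsilon .$$
So we can afford weights $u\approx\epsilon\Delta/k$, which leaves $km/(\epsilon\Delta)$ points.

**Handling Inliers.** We pair points inside each cluster in order of weight, and leave the heaviest points unpaired. As in [CLS+22, HLW24, HLW26], we balance a global error bound against a per-cluster one. The unpaired points show that if many clusters are far from $C$, then the truncated cost is large. This can be charged either to the robust cost or to the slack.

**Lower Bounds.** Theorem 1.1 uses orthonormal vectors, as in [CLSS22]. Theorem 1.2 uses the grid instance of [HLW24, HLW26], with cells built from the four-wise independent signs of [HHLX26]. In both, we repeat each point just often enough that moving the budget by $\Delta$ cannot hide the error. Our upper bound shows that this choice is near-optimal.

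### 1.3 Other Related Work

**Exact Robust Coresets.** The bound of [HJLW23] was improved in [HLLW25, JL25, HJLW25] before being settled in [HLW26]. Fang, Huang and Yang [FHY25] remove the term $m$ for $k=1$ when $n\ge4m$. They also do so for general $k$ under assumptions on the data, including that every cluster has at least $4m$ points. We make no such assumption.

**Summaries with Extra Outliers.** Im et al. [IQM+20] give a summary of size $O(k\log n)$ for computing bi-criteria approximations to $k$-Means with outliers. They do not aim to preserve the cost of every center set within $1\pm\epsilon$.

## 2 Preliminaries

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to constants depending only on $z$ and on the constant $\gamma$ below. Center sets may contain repetitions.

**Weighted Sets.** A dataset is a finite multiset, viewed as a set with positive integer weights. The size of a weighted set is its number of distinct points. For real $t\ge0$, $\mathrm{cost}^{(t)}(Y,C)$ is the cost after removing the $t$ units of weight furthest from $C$. It is $0$ if $t$ exceeds the total weight. Its minimum over $C$ is $\mathrm{opt}^{(t)}(Y)$.

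For a constant $\gamma\ge1$, a *$\gamma$-approximation* for $Y$ is a set $A$ with $|A|\le\gamma k$ and $\mathrm{cost}^{(\gamma m)}(Y,A)\le\gamma\cdot\mathrm{opt}^{(m)}(Y)$.

**Definition 2.1** (Coreset with slack). A weighted subset $S$ of $X$ is an *$(\epsilon,\Delta)$-coreset* if, for all sets $C$ of $k$ centers and all $t\in[0,m]$,
$$\mathrm{cost}^{(t+\Delta)}(S,C)\le(1+\epsilon)\,\mathrm{cost}^{(t)}(X,C)\quad\text{and}\quad\mathrm{cost}^{(t+\Delta)}(X,C)\le(1+\epsilon)\,\mathrm{cost}^{(t)}(S,C).$$
It is a *single-budget $(\epsilon,\Delta)$-coreset* if (1) holds for all $C$, or if (1) with $S$ and $X$ exchanged holds for all $C$.

Taking $t=m$ and $t=m-\Delta$ shows that the first notion implies both forms of the second. We prove upper bounds for the first and lower bounds for the second.

**Truncated Costs.** For a weighted set $(Y,w)$, a center set $C$ and $\tau\ge0$, define
$$I_Y(\tau):=\sum_{x:\ \mathrm{dist}(x,C)^z<\tau}w(x)\,\mathrm{dist}(x,C)^z,\qquad W_Y(\tau):=\sum_{x:\ \mathrm{dist}(x,C)^z\ge\tau}w(x).$$
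The truncated cost is $P_Y(\tau):=I_Y(\tau)+\tau W_Y(\tau)$. It is concave in $\tau$ and vanishes at $0$.

**Fact 2.2** (cf. [HLW26, Lemma 1.1]). *We have $\mathrm{cost}^{(t)}(Y,C)=\max_{\tau\ge0}\,(P_Y(\tau)-t\tau)$. If this value is positive, it is attained at some $\tau>0$ with $W_Y(\tau)\ge t$.*

Indeed, the removed weight contributes at most $t\tau$ to $P_Y(\tau)$, and the retained weight contributes at most its cost. Both are equalities when $\tau$ is the largest retained value of $\mathrm{dist}(x,C)^z$, or $\tau=0$ if nothing is retained.

**The Size Function.** Let $M:=km/(\epsilon\Delta)$, with $M=\infty$ if $\Delta=0$, so that $m_\Delta=\min\{m,M\}$. Define
$$T(\rho,D):=\min\Big\{\frac{kD\rho^{z-2}}{\epsilon^2},\ \ \frac{k^2}{\epsilon^2\rho^2}+k\min\Big\{\frac M{\rho^2},\frac mD\Big\}\Big\},$$
$$\Phi=\Phi(k,m,\epsilon,\Delta):=m_\Delta+\max_{1\le\rho\le1/\epsilon,\ \ 1\le D\le\rho^2}T(\rho,D).$$
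In both the upper and the lower bound, $D$ counts clusters whose distance from the centers is about $\rho$ times their radius. Note that $\Phi\ge T(1,1)=k/\epsilon^2$, and that doubling $m$ at most doubles $\Phi$.

**Lemma 2.3.**

*(a) If $z\le2$ or $\Delta\ge k/\epsilon$, then $\Phi$ equals the expression inside (2).*

*(b) If $z>2$, then*
$$\Phi\asymp m_\Delta+Q+k\min\Big\{\epsilon^{-z-2},\ m_\Delta,\ \sqrt{m\epsilon^{-z}},\ \big(m_\Delta^2M^{z-2}\epsilon^{-4}\big)^{1/(z+2)}\Big\}.$$

*(c) For $0<\lambda\le1$, we have $\Phi(k,m,\lambda\epsilon,\lambda\Delta)\le\lambda^{-z-2}\,\Phi(k,m,\epsilon,\Delta)$.*

*Proof.* (a) If $z\le2$, lowering $\rho$ to $\sqrt D$ does not decrease $T$. If $\Delta\ge k/\epsilon$, then $M/\rho^2\le m/D$, so raising $D$ to $\rho^2$ does not decrease $T$. It remains to maximize $T(\rho,\rho^2)=k\epsilon^{-2}\min\{\rho^z,(k+\epsilon^2m_\Delta)/\rho^2\}$ over $\rho$, which gives the claim.

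(b) Use $\min\{a,b+c\}\asymp\min\{a,b\}+\min\{a,c\}$. The first part has maximum $Q$. Maximizing the second part over $D$ gives
$$k\min\{\rho^z\epsilon^{-2},\ \sqrt m\,\rho^{z/2-1}\epsilon^{-1},\ m,\ M\rho^{-2}\}.$$
The maximum over $\rho$ is $k$ times the least of the following: $m$, the two increasing terms at $\rho=1/\epsilon$, the decreasing term at $\rho=1$, and the two values at which an increasing term meets the decreasing one. These last values are $(M^z\epsilon^{-4})^{1/(z+2)}$ and $(m^2M^{z-2}\epsilon^{-4})^{1/(z+2)}$.

(c) The scaling multiplies $M$ by $\lambda^{-2}$. Given $(\rho,D)$ feasible for $\lambda\epsilon$, put
$$\rho':=\max\{1,\lambda\rho\},\qquad D':=\min\{D,\rho'^2\}.\tag{3}$$
This pair is feasible for $\epsilon$. It satisfies $\rho'\le\rho$, $D'\le D$ and $D\rho^{z-2}\le\lambda^{-z}D'\rho'^{\,z-2}$. The claim follows by comparing terms. ∎

## 3 Coresets with Slack for $(k,z,m)$-Robust Clustering

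Section 3.1 gives the probabilistic tool. Section 3.2 states the algorithm and derives the following theorem from three lemmas, which are proved afterwards.

**Theorem 3.1.** *Let $0<\epsilon<1/2$ and $0\le\Delta\le m$. There is an algorithm that, given a dataset $X$ of $n$ points in $\mathbb R^d$, returns with probability at least $0.9$ an $(\epsilon,\Delta)$-coreset of size $O(\Phi\log^{z+7}\Phi)$. It takes $\tilde O(nkd+m^2d)$ time, plus $O(\log n)$ computations of a $\gamma$-approximation for $n$ points and $2m$ outliers.*

**Remark 3.2.** For existence, one can use optimal solutions, with $\gamma=1$. A $\gamma$-approximation with constant $\gamma$ can be computed in polynomial time [FKRS19]. See [HJLW23, Appendix A] for other options.

### 3.1 A Chaining Bound for Random Signs

Let $N$ exceed a suitable constant. Let $Z\subset\mathbb R^d$ have at most $N$ points, each with a scale $\ell_x>0$. Call $F\in[0,1]^Z$ a *window* on $Z$ if
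$$F(x)=\mathrm{clip}\Big(\frac{\min\{\mathrm{dist}(x,C),R\}-o}{\lambda\ell_x}\Big)$$
for some set $C$ of $k$ centers, some $R,\lambda>0$ and some $o\ge0$, where either $o=0$ or $\mathrm{diam}(Z)\le\lambda\min_x\ell_x$. Here $\mathrm{clip}$ is the projection onto $[0,1]$.

**Lemma 3.3.** *For $N^{-2}\le\eta\le1$, the windows on $Z$ have a $5\eta$-net in $\ell_\infty$ of size $N^{O(k/\eta^2)}$.*

*Proof.* A window is the coordinatewise minimum of $k+1$ vectors, one for each center and one for $R$. It suffices to cover each of these with $N^{O(1/\eta^2)}$ vectors.

Fix a center $c$. Let $b\in Z$ be nearest to $c$, and write $c-b=sv$ with $s\ge0$ and $\|v\|=1$. We approximate $v$ by the standard perceptron argument. Start with $v'=0$. While some direction $e=(x-b)/\|x-b\|$ with $x\in Z\setminus\{b\}$ has $|\langle v-v',e\rangle|>\eta$, add $\pm\eta e$ to $v'$, using the sign of this inner product. Each step lowers $\|v-v'\|^2$ by at least $\eta^2$. Hence the final pair $(b,v')$ takes $N^{O(1/\eta^2)}$ values.

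Put $q_x:=\|x-b\|^2+s^2-2s\langle x-b,v'\rangle$. Then $|q_x-\|x-c\|^2|\le2\eta s\|x-b\|$. Since $s\le\|x-c\|$,
$$\Big|\sqrt{q_x^+}-\|x-c\|\Big|\le2\eta\|x-b\|\le\min\{2\eta\,\mathrm{diam}(Z),\ 4\eta\|x-c\|\}.$$
For either kind of window, replacing $\|x-c\|$ by $\sqrt{q_x^+}$ therefore changes each coordinate by at most $4\eta$.

For fixed $(b,v')$, the modified vector is determined within $\eta$ by the signs of $q_x-(o+i\eta\lambda\ell_x)^2$, for $x\in Z$ and integers $0\le i\le1/\eta$. These are $N^{O(1)}$ affine functions of $(s,s^2,o^2,o\lambda,\lambda^2)\in\mathbb R^5$, so they have $N^{O(1)}$ sign patterns. The vector for $R$ is covered in the same way, using the signs of $R-o-i\eta\lambda\ell_x$. ∎

**Lemma 3.4.** *Fix disjoint pairs $p=(x_p,y_p)$ among at most $N$ points, a scale for each point, coefficients $a_p>0$, and a family $\mathcal J$ of $N^{O(k)}$ sets of pairs. Let $\sigma_p$ be independent uniform signs, and let $H:=k\log^3N$. With probability at least $1-N^{-2}$,*
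$$\Big|\sum_{p\in J}\sigma_pa_p\big(\psi(F(x_p))-\psi(F(y_p))\big)\Big|\lesssim\max_{p\in J}a_p\cdot\sqrt{H\nu}$$
*for all $J\in\mathcal J$, all windows $F$ on the endpoints of $J$, and all $1$-Lipschitz $\psi:[0,1]\to\mathbb R$. Here $\nu$ is the number of nonzero terms in the sum.*

*Proof.* After division by $\max_Ja_p$, the sum is $\langle\sigma,v\rangle$ for a vector $v$ with $\nu$ nonzero entries, all in $[-1,1]$. We may assume $\psi(0)=0$. Such functions have an $\eta$-net of size $2^{O(1/\eta)}$. Together with Lemma 3.3, this gives a $2^{-j}$-net of size $N^{O(k4^j)}$ for the possible vectors $v$, for each $1\le j\le j^*:=\lceil\log_2N\rceil$.

Take the net point for $v$ and move each coordinate towards $0$ by $2^{-j}$, stopping at $0$. Call the result $v_j$, and put $v_0=0$. Then $\|v-v_j\|_\infty\le2^{1-j}$, and $v_j$ vanishes wherever $v$ does. So $\|v_j-v_{j-1}\|_2\lesssim2^{-j}\sqrt\nu$.

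The difference $v_j-v_{j-1}$ takes $N^{O(k4^j)}$ values. By Hoeffding's inequality and a union bound, with probability at least $1-N^{-2}$, for all $v$ and $j$,
$$|\langle\sigma,v_j-v_{j-1}\rangle|\lesssim\|v_j-v_{j-1}\|_2\sqrt{k4^j\log N}\lesssim\sqrt{k\nu\log N}.$$
Sum over $j\le j^*$. The remainder $|\langle\sigma,v-v_{j^*}\rangle|$ is at most $2\nu/N\le2\sqrt\nu$. ∎

### 3.2 Proof of Theorem 3.1

**Coreset Construction Algorithm.** We repeat the following round until the set is small enough.

> **Algorithm 1** (one round).
>
> **Input:** a set $Y$ of $N$ distinct points with positive integer weights $w$, and integers $k,m$.
>
> 1. Compute a $\gamma$-approximation $A$ for $Y$, and sort $Y$ by decreasing distance to $A$. Let $L$ be the shortest prefix of weight at least $\gamma m$, or $L=Y$ if there is none.
> 2. *Outlier round.* If $|L|\ge N/2$, take the $\lfloor N/4\rfloor$ lightest points of $L$. Among them, repeatedly pair the two closest unpaired points.
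> 3. *Inlier round.* Otherwise, let $\theta:=4\,\mathrm{cost}^{(\gamma m)}(Y,A)/N$. Call $x\in Y\setminus L$ *cheap* if $w(x)\,\mathrm{dist}(x,A)^z\le\theta$. Cluster the cheap points by their nearest point of $A$, and sort each cluster by decreasing weight. In each cluster, *reserve* the first $g:=\lfloor N/(16\gamma k)\rfloor$ points (all of them, if there are fewer), and pair the others consecutively.
> 4. For each pair $p=(x_p,y_p)$, let $u_p:=\min\{w(x_p),w(y_p)\}$ and draw an independent uniform sign $\sigma_p$. Add $\sigma_pu_p$ to $w(x_p)$ and subtract it from $w(y_p)$.
> 5. Return the weighted set $Y'$ of points with positive weight.

Weights remain integers, and the total weight is unchanged.

Assume $N\ge32\gamma k$. In an inlier round, $Y\setminus L$ has more than $N/2$ distinct points and costs at most $\theta N/4$ with respect to $A$. So $\theta>0$, and at least $N/4$ points are cheap. It follows that either kind of round forms at least $N/16$ pairs. Each pair loses a point with probability at least $1/2$. Thus $|Y'|\le\frac{63}{64}N$ with probability $1-e^{-\Omega(N)}$.

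**Error Analysis.** For a center set $C$ and $\tau>0$, define
$$\Lambda:=I_Y(\tau)+(W_Y(\tau)-m)^+\,\tau+\mathrm{opt}^{(m)}(Y)+\Delta\tau/\epsilon.$$
In the next two lemmas, $c$ is a sufficiently large constant.

**Lemma 3.5** (Outlier rounds). *If $N\ge c\,\Phi\log^5N$, then with probability $1-O(N^{-2})$ an outlier round satisfies $|P_{Y'}(\tau)-P_Y(\tau)|\lesssim\epsilon\Lambda$ for all $C$ and $\tau$.*

**Lemma 3.6** (Inlier rounds). *The same statement holds for an inlier round.*

**Lemma 3.7** (From truncated to robust costs). *Suppose that $|P_{Y'}(\tau)-P_Y(\tau)|\le\epsilon\Lambda$ for all $C$ and $\tau$. Let $\ell:=3+\log_2\min\{m,m/\Delta\}$. Then, for all $C$ and $t\in[0,m]$:*

1. *$\mathrm{cost}^{(t-\Delta)}(Y',C)\ge(1-2\epsilon)\,\mathrm{cost}^{(t)}(Y,C)$, provided that $t\ge\Delta$;*
2. *$\mathrm{cost}^{(t+2\Delta)}(Y',C)\le(1-2\epsilon)^{-\ell}\,\mathrm{cost}^{(t)}(Y,C)$.*

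*Proof of Theorem 3.1.* Starting from $X$, run Algorithm 1 with $2m$ in place of $m$ while the size exceeds $N^*:=c_2\Phi\log^{z+7}\Phi$, where $c_2$ is a large constant. Let $N_i$ be the size before round $i$. As long as the rounds succeed, these sizes decrease geometrically. So there are $O(\log n)$ rounds, and the failure probabilities sum to at most $0.1$.

Put
$$\lambda_i:=\big(c_1\Phi\log^5N_i\,/\,N_i\big)^{1/(z+2)},$$
where $c_1$ is a large constant chosen before $c_2$. The geometric decrease gives
$$\sum_i\lambda_i\log N_i\lesssim\big(c_1\Phi\log^{z+7}N^*/N^*\big)^{1/(z+2)},\tag{4}$$
and $c_2$ makes this as small a constant as we like.

Apply Lemmas 3.5 and 3.6 with a small constant multiple of $(\lambda_i\epsilon,\lambda_i\Delta)$. Their size condition holds by Lemma 2.3(c). Hence round $i$ meets the hypothesis of Lemma 3.7 with parameters $(\lambda_i\epsilon,\lambda_i\Delta)$ and budget $2m$. The size condition also gives $\ell\lesssim\log N_i$.

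By (4), the total shift of the budget is $2\sum_i\lambda_i\Delta\le\Delta$, and the product of the multiplicative losses is at most $1+\epsilon$. Let $t\le m$. Composing item 2 over the rounds, starting from budget $t$, gives the first inequality of Definition 2.1. Composing item 1, starting from budget $t+\Delta$, gives the second. All intermediate budgets lie in $[0,2m]$.

Apart from computing $A$ and the greedy matching, a round takes $\tilde O(N_ikd)$ time. The matching takes $\tilde O(N_i^2d)$ time and is only computed when $N_i=O(m)$. Summing over the rounds gives the running time. ∎

### 3.3 Proof of Lemma 3.5: Error Analysis of Outlier Rounds

In this subsection and the next, we write $R:=\tau^{1/z}$, $f(x):=\min\{\mathrm{dist}(x,C),R\}^z$, $I:=I_Y(\tau)$ and $W:=W_Y(\tau)$. The error of a round is
$$P_{Y'}(\tau)-P_Y(\tau)=\sum_p\sigma_pu_p\,(f(x_p)-f(y_p)).\tag{5}$$

The points of $L$ other than the last one weigh less than $\gamma m$ in total. At least $N/4$ of them are at least as heavy as every paired point. Hence
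$$1\le u_p\le u:=4\gamma m/N.$$
In particular, $N\le4\gamma m$. Since $N\ge c\,m_\Delta\log^5N$, this forces $m_\Delta=M$. Therefore
$$Hu/\epsilon=4\gamma\,\Delta M\log^3N/N\lesssim\Delta.\tag{6}$$

For $i\ge0$, let $J_i$ consist of the pairs with $2^{-i-1}u<u_p\le2^{-i}u$. Condition on the event of Lemma 3.4 for the nonempty sets $J_i$, with $a_p=u_p$ and unit scales.

Fix $C$ and $\tau$, and let $R_j:=2^{-j}R$. We decompose $f=\sum_{j\ge0}f_j$, where
$$f_j(x):=\min\{\mathrm{dist}(x,C),R_j\}^z-\min\{\mathrm{dist}(x,C),R_{j+1}\}^z.$$
In terms of the window $F=\mathrm{clip}(\mathrm{dist}(\cdot,C)/R_j)$, we have $f_j=R_j^z(\max\{F,1/2\}^z-2^{-z})$.

Consider a pair on which $f_j$ takes two different values. Its endpoint $x$ nearer to $C$ has $\mathrm{dist}(x,C)<R_j$, and its other endpoint is at distance more than $R_j/2$ from $C$.

We claim that at most $k$ such pairs have $\mathrm{dist}(x,C)\le R_j/8$. Otherwise, two of them have endpoints $x,x'$ within $R_j/8$ of the same center, so $\|x-x'\|\le R_j/4$. Both pairs have length more than $3R_j/8$. When the earlier of the two was formed, $x$ and $x'$ were both unpaired and were closer together. This contradicts the greedy rule.

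Put $b_{ij}:=2^{-i}uR_j^z$. Each remaining such pair in $J_i$ contributes $\gtrsim b_{ij}$ to $I$ through its endpoint $x$. So $f_j$ separates $\lesssim k+I/b_{ij}$ pairs of $J_i$. By Lemma 3.4, the contribution of $J_i$ and $f_j$ to (5) is
$$\lesssim b_{ij}\sqrt{H(k+I/b_{ij})}\le Hb_{ij}+\sqrt{HIb_{ij}}.$$
Both terms decay geometrically in $i$ and $j$. The total error is therefore
$$\lesssim Hu\tau+\sqrt{HIu\tau}\lesssim\epsilon I+Hu\tau/\epsilon\lesssim\epsilon I+\Delta\tau\le\epsilon\Lambda,$$
where we used (6). ∎

### 3.4 Proof of Lemma 3.6: Error Analysis of Inlier Rounds

For a pair $p$ in the cluster of $a\in A$, put $r_p:=(\theta/u_p)^{1/z}$. Its two endpoints and the $g$ reserved points of its cluster are cheap and have weight at least $u_p$. So they all lie within distance $r_p$ of $a$.

List the pairs cluster by cluster, in sorted order. Let $\mathcal J$ be the family of unions of at most $|A|$ intervals of this list. Condition on the event of Lemma 3.4 for two choices:

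- $a_p=1$, with scale $r_p$ at both endpoints of $p$;
- $a_p=u_p$, with unit scales.

Fix $C$ and $\tau$. The function $\delta(x):=\min\{\mathrm{dist}(x,C),R\}$ is $1$-Lipschitz, and $f=\delta^z$. We also have $\theta\lesssim\Lambda/N$ and $g\gtrsim N/k$. Call $p$ *active* if $f(x_p)\ne f(y_p)$. An active pair has an endpoint that is counted in $I$.

Let $\rho_p:=\delta(a)/r_p$. We split the pairs into the following classes:

- the *near* pairs, with $\rho_p\le4$;
- the classes $J_\rho:=\{p:4\rho<\rho_p\le8\rho\}$, for powers of two $\rho\in[1,1/\epsilon]$;
- the remaining *far* pairs, which have $\rho_p>4/\epsilon$.

Since $r_p$ is monotone within each cluster, every class belongs to $\mathcal J$. So does its intersection with any one cluster.

**Near pairs.** With the window $F=\delta/(5r_p)$, we have $u_pf=5^z\theta F^z$ at the endpoints. The error is $\lesssim\theta\sqrt{HN}\lesssim\Lambda\sqrt{H/N}\lesssim\epsilon\Lambda$, because $\Phi\ge k/\epsilon^2$.

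**Far pairs.** An active far pair contributes $\gtrsim\theta\rho_p^z$ to $I$. Its term in (5) has absolute value $\lesssim\theta\rho_p^{z-1}$. The total error is $\lesssim\epsilon I$.

**The class $J_\rho$.** There are $O(\log N)$ such classes. So it suffices to show that the error $E$ of $J_\rho$ satisfies $|E|\lesssim\epsilon\Lambda/\log N$.

Suppose that $J_\rho$ has $\nu\ge1$ active pairs, lying in $D_0$ clusters. Each contributes at least $\theta\rho^z$ to $I$, so $\nu\le\Lambda/(\theta\rho^z)$. We bound $E$ in two ways.

First, with the window $F=\delta/(9\rho r_p)$, we have $u_pf=(9\rho)^z\theta F^z$. This gives $|E|\lesssim\theta\rho^z\sqrt{H\nu}$.

Second, consider the pairs of $J_\rho$ in the cluster of $a$, and let $\nu_a$ of them be active. Put $r:=\delta(a)/(4\rho)$, so that $r/2\le r_p<r$. Their endpoints have diameter at most $2r$. Hence $F=(\delta-o)/(2r)$, with $o=\delta(a)-r$, is a window on them. As a function of $F$, the value $f=(o+2rF)^z$ has Lipschitz constant $\lesssim r^z\rho^{z-1}$. Also $u_p\lesssim\theta/r^z$. So this cluster contributes $\lesssim\theta\rho^{z-1}\sqrt{H\nu_a}$. By Cauchy–Schwarz, $|E|\lesssim\theta\rho^{z-1}\sqrt{HD_0\nu}$.

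With $D:=\min\{D_0,\rho^2\}$, the two bounds combine to
$$E^2\lesssim H\Lambda\cdot\theta D\rho^{z-2}.\tag{7}$$

Each of the $gD_0$ reserved points of these clusters has $w(x)f(x)\ge\theta\rho^z$. Therefore
$$gD\,\theta\rho^z\le I+W\tau.\tag{8}$$

Since $N\ge c\,T(\rho,D)\log^5N$, one of the following three cases holds.

*Case 1: $N\ge c\,kD\rho^{z-2}\epsilon^{-2}\log^5N$.* Substituting $\theta\lesssim\Lambda/N$ into (7) gives $E^2\lesssim\epsilon^2\Lambda^2/\log^2N$.

*Case 2: $N\ge c\,(k^2\epsilon^{-2}+kM)\rho^{-2}\log^5N$.* Then $\Delta>0$ and $m\tau\le\epsilon m\Lambda/\Delta=\epsilon^2M\Lambda/k$. The right side of (8) is thus at most $\Lambda+m\tau\le\Lambda(1+\epsilon^2M/k)$. By (7),
$$E^2\lesssim\frac{\Lambda^2\log^3N}{N}\cdot\frac{k^2+\epsilon^2kM}{\rho^2}\lesssim\frac{\epsilon^2\Lambda^2}{\log^2N}.$$

*Case 3: $N\ge c\,(k^2\epsilon^{-2}\rho^{-2}+km/D)\log^5N$.* Then $gD\ge4m$. If $W\ge2m$, the right side of (8) is at most $2\Lambda$. If $W<2m$, then fewer than $2m$ reserved points are counted in $W$, because weights are at least $1$. So at least half of the $gD_0$ reserved points are counted in $I$. In both situations, $gD\theta\rho^z\le2\Lambda$. By (7),
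$$E^2\lesssim\frac{\Lambda^2\log^3N}{N}\cdot\frac{k^2}{\rho^2}\lesssim\frac{\epsilon^2\Lambda^2}{\log^2N}.\qquad∎$$

### 3.5 Proof of Lemma 3.7: From Truncated to Robust Costs

Fix $C$ and $t\le m$. Put
$$V:=\mathrm{cost}^{(t)}(Y,C),\qquad G(\tau):=P_Y(\tau)-t\tau,\qquad j(\tau):=(t-W_Y(\tau))^+.$$
Then $G\le V$, $\mathrm{opt}^{(m)}(Y)\le V$, and $j$ is nondecreasing. Also
$$I_Y(\tau)+(W_Y(\tau)-m)^+\tau\le I_Y(\tau)+(W_Y(\tau)-t)^+\tau=G(\tau)+j(\tau)\tau.$$
The hypothesis therefore gives
$$|P_{Y'}(\tau)-P_Y(\tau)|\le\Delta\tau+2\epsilon V+\epsilon j(\tau)\tau.\tag{9}$$

For item 1, we may assume $V>0$. Fact 2.2 gives a $\tau$ with $G(\tau)=V$ and $j(\tau)=0$. By (9), $P_{Y'}(\tau)-(t-\Delta)\tau\ge(1-2\epsilon)V$. Now apply Fact 2.2 to $Y'$.

For item 2, we must bound $\hat G(\tau):=P_{Y'}(\tau)-(t+2\Delta)\tau$ for every $\tau>0$. The last term of (9) may be too large at $\tau$ itself, so we pass to a slightly smaller threshold.

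Let $\tau_i:=(1-2\epsilon)^i\tau$. Let $i\ge0$ be the first index with
$$\epsilon j(\tau_i)\le\Delta\qquad\text{or}\qquad j(\tau_{i+1})\ge j(\tau_i)/2.$$
Before this index, $j$ exceeds $\Delta$ and more than halves at each step. Moreover, $j\le m$, and distinct positive values of $j$ differ by at least $1$, because $Y$ has integer weights. Hence $i\le\ell-1$.

We claim that
$$G(\tau_i)+\epsilon j(\tau_i)\tau_i\le V+\Delta\tau_i.$$
This is immediate if $\epsilon j(\tau_i)\le\Delta$. Otherwise $j(\tau_{i+1})\ge j(\tau_i)/2>0$, and $G$ has slope at most $-j(\tau_{i+1})$ on $[\tau_{i+1},\tau_i]$. This interval has length $2\epsilon\tau_i$, so $G(\tau_i)\le V-\epsilon j(\tau_i)\tau_i$.

The claim and (9) give $\hat G(\tau_i)\le(1+2\epsilon)V$. Since $\hat G$ is concave and $\hat G(0)=0$,
$$\hat G(\tau)\le\frac{\tau}{\tau_i}\,\hat G(\tau_i)\le(1-2\epsilon)^{-\ell}\,V.\qquad∎$$

## 4 Lower Bounds

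The first theorem gives the term $m_\Delta$ with no logarithmic loss. The second matches all of Theorem 3.1.

**Theorem 4.1.** *For all $k,m\ge1$, $0\le\Delta\le m$ and $0<\epsilon\le1/33$, there is a dataset in some Euclidean space on which every single-budget $(\epsilon,\Delta)$-coreset has size $\Omega(m_\Delta+k\epsilon^{-2})$.*

**Theorem 4.2.** *There is a constant $\epsilon_0=\epsilon_0(z)>0$ such that, for all $k,m\ge1$, $0\le\Delta\le m$ and $0<\epsilon\le\epsilon_0$, there is a dataset in some Euclidean space on which every single-budget $(\epsilon,\Delta)$-coreset has size $\gtrsim\Phi/\log^4(1/\epsilon)$.*

Our datasets contain repeated points, but this is inessential. Each proof uses a finite family of center sets, all at positive distance from the data. One can therefore build the instance for $2\epsilon$ and perturb the copies slightly, at the price of halving the allowed range of $\epsilon$.

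Both proofs use the following observation. Suppose that $\mathrm{dist}(x,C)^z\le\tau$ for all $x\in X$. Then changing the budget by $\Delta$ changes the cost of $X$, or of any weighted subset of $X$, by at most $\Delta\tau$. So for $\epsilon\le1/2$, either form of the single-budget guarantee implies
$$|\mathrm{cost}^{(m)}(S,C)-\mathrm{cost}^{(m)}(X,C)|\le2\epsilon\,\mathrm{cost}^{(m)}(X,C)+2\Delta\tau.\tag{10}$$

### 4.1 Proof of Theorem 4.1

Set
$$h:=\lfloor(33\epsilon)^{-2}\rfloor,\qquad w:=\max\{1,\lceil\Delta/(\epsilon kh)\rceil\},\qquad s:=khw,\qquad n_0:=\lceil m/w\rceil+2kh.$$
Let $e_0,\dots,e_{n_0}$ be orthonormal, and let $X$ consist of $w$ copies of each of $e_1,\dots,e_{n_0}$. Then $\Delta\le\epsilon s$, and the number of inliers $n_0w-m$ lies in $[2s,3s]$.

Suppose that a coreset $S$ has at most $n_0/2$ points. It omits at least $kh$ of the vectors. Form $k$ disjoint groups of $h$ omitted vectors, and let $C$ consist of the $k$ group sums, each divided by $\sqrt h$. Let $C_0:=\{e_0\}$ and $\tau:=2^{z/2}$.

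Every point of $S$ is at distance $\sqrt2$ from both $C$ and $C_0$. So $S$ has the same cost for the two center sets.

In $X$, the $s$ points of the groups each cost $\tau(1-h^{-1/2})^{z/2}\le\tau-\tau/(2\sqrt h)$ under $C$. All other costs, under $C$ and under $C_0$, equal $\tau$. Applying (10) to both center sets gives
$$\frac{s\tau}{2\sqrt h}\le\mathrm{cost}^{(m)}(X,C_0)-\mathrm{cost}^{(m)}(X,C)\le12\epsilon s\tau+4\Delta\tau\le16\epsilon s\tau.$$
This contradicts $\sqrt h\le1/(33\epsilon)$.

Hence $|S|>n_0/2\ge m/(2w)+kh$. Since $w=O(1+\epsilon\Delta/k)$, the theorem follows. ∎

### 4.2 Proof of Theorem 4.2

**The Cells.** We use four-wise independent signs as in [HHLX26, Lemma 2.1]. For an integer $h\ge1$, let $q:=\lceil3\log_2h\rceil+1$. Choose $\xi_1,\dots,\xi_h\in\{0,1\}^q$ greedily, so that none is a sum over $\mathbb F_2$ of at most three earlier ones. This is possible because at most $h^3<2^q$ vectors are excluded at each step.

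For uniform $v\in\{0,1\}^q$, the signs $(-1)^{\langle v,\xi_l\rangle}$ are then uniform and four-wise independent. For $\alpha\in\mathbb R^h$, the sum $\sum_l\alpha_l(-1)^{\langle v,\xi_l\rangle}$ has second moment $\|\alpha\|_2^2$ and fourth moment at most $3\|\alpha\|_2^4$. By Hölder's inequality,
$$\mathbb E_v\Big|\sum_l\alpha_l(-1)^{\langle v,\xi_l\rangle}\Big|\ge\|\alpha\|_2/\sqrt3.\tag{11}$$

Put $y_l:=q^{-1/2}(\xi_l,\mathbf 1-\xi_l)$ and $\hat v:=q^{-1/2}(v,0)$ in $\mathbb R^{2q}$. Then $\|y_l\|=1$, $\|\hat v\|\le1$ and $\langle\hat v,y_l\rangle=\langle v,\xi_l\rangle/q$.

**Lemma 4.3.** *There is a constant $\epsilon_0=\epsilon_0(z)\in(0,1/50]$ with the following property. Let $k\ge4$, let $K,D,h,w$ be positive integers, and let $\rho\ge\sqrt D$. Put $\kappa:=\lfloor k/4\rfloor$ and $s:=\kappa Dhw$. Suppose that*
$$KD\le k/2,\qquad(K-1)(m+21s)\le\rho^zs,\qquad\Delta\le\epsilon s,\qquad\epsilon\rho q^2\sqrt h\le\epsilon_0.$$
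*Then there is a dataset on which every single-budget $(\epsilon,\Delta)$-coreset has size at least $K(m+s)/(4w)$.*

*Proof.* Let $n_0:=\lceil m/(Dhw)\rceil+20\kappa$. Take orthonormal vectors $a_1,\dots,a_D,e_0,\dots,e_{n_0}$ orthogonal to $\mathbb R^{2q}$. A *block* consists of $w$ copies of each point
$$x_{ijl}:=\rho a_i+e_j+y_l\qquad(i\in[D],\ j\in[n_0],\ l\in[h]).$$
We call $j$ the *column* and $(i,j)$ the *cell* of this point. The weight of a block is $B:=Dn_0hw\in[m+20s,\,m+21s]$.

The dataset $X$ consists of $K$ translates of the block, placed so far apart that every point below is served from its own block. Suppose that a coreset $S$ contains at most a quarter of the $KB/w$ distinct points. We derive a contradiction.

*Step 1: the weights of $S$.* The *base query* $C_0$ of a block has the center $3\rho e_0$ in that block, and the $D$ centers $\rho a_i$ in every other block. Each point of that block costs $\tau:=U^{z/2}$, where $U:=10\rho^2+2$. Each other point costs $2^{z/2}\le\tau/\rho^z$, so the other blocks cost at most $s\tau$ in total.

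Thus $\mathrm{cost}^{(m)}(X,C_0)\in[20s\tau,22s\tau]$. By (10), the error of $S$ is at most $46\epsilon s\tau\le s\tau$. Hence
$$19s\tau\le\mathrm{cost}^{(m)}(S,C_0)\le23s\tau.$$
The upper bound shows that every block has $S$-weight at most $m+23s\le2B$. So the other blocks cost at most $2s\tau$ in $S$. The lower bound then shows that every block has $S$-weight at least $m+17s$.

*Step 2: selecting columns.* Fix a block in which $S$ has at most a quarter of the distinct points. In at least half of its columns, $S$ omits at least half of the points. At most a quarter of its columns have $S$-weight above $8Dhw$.

Select $\kappa$ columns that are at least half omitted and have $S$-weight at most $8Dhw$. Together they have weight $s$ in $X$ and at most $8s$ in $S$. The unselected columns therefore have weight at least $m$ in both $X$ and $S$.

*Step 3: the queries.* Let $v\in\{0,1\}^q$ and $b\in\{0,\dots,q\}$, and let $\mathcal T$ be any set of cells in the selected columns. For each selected column $j$, put $o_j:=-\sum_i\mu_{ij}a_i$, where $\mu_{ij}=1$ if $(i,j)\in\mathcal T$ and $\mu_{ij}=2$ otherwise. Take the two vectors
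$$o_j+\rho(e_j+\hat v)\qquad\text{and}\qquad o_j+\rho(1+b/q)e_j.$$
Each has squared norm at most $4D+4\rho^2\le9\rho^2$. Add a multiple of $e_0$ to each so that its norm is exactly $3\rho$.

Let $C$ consist of these $2\kappa$ centers and the base query $C_0$ of our block. It has at most $KD+2\kappa\le k$ centers.

For a point $x$ and a center $c$ of the block, $\|x-c\|^2=U-2\langle x,c\rangle$. If $(i,j)\in\mathcal T$, the inner products of $x_{ijl}$ with the two centers of column $j$ are $\rho\langle v,\xi_l\rangle/q$ and $\rho b/q$. All other inner products between points and centers of the block are at most $0$, and those with $3\rho e_0$ equal $0$.

So, compared with $C_0$, only the points of the cells in $\mathcal T$ change cost. The point $x_{ijl}$ saves $\varphi_b(\langle v,\xi_l\rangle)$, where
$$\varphi_b(r):=\Gamma(\max\{r,b\}),\qquad\Gamma(r):=\tau-(U-2\rho r/q)^{z/2}.$$

By Step 2, for both queries and for both $X$ and $S$, all the removed weight has cost $\tau$. Let $\alpha_{ijl}:=w_S(x_{ijl})-w$. Applying (10) to $C$ and $C_0$ and subtracting gives
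$$\Big|\sum_{(i,j)\in\mathcal T}\sum_l\alpha_{ijl}\,\varphi_b(\langle v,\xi_l\rangle)\Big|\le92\epsilon s\tau.$$
Take $\mathcal T$ to be the cells with a positive inner sum, and then those with a negative one. For all $v$ and $b$, we obtain
$$\sum_{(i,j)}\Big|\sum_l\alpha_{ijl}\,\varphi_b(\langle v,\xi_l\rangle)\Big|\le184\epsilon s\tau.\tag{12}$$
Here and below, $(i,j)$ ranges over the cells of the selected columns.

*Step 4: recovering parities.* On $\{0,\dots,q\}$, we have $\varphi_q\equiv\Gamma(q)$ and
$$\varphi_{b+1}(r)-\varphi_b(r)=(\Gamma(b+1)-\Gamma(b))\cdot\mathbf 1[r\le b].$$
Since $\Gamma(0)=0$, the mean value theorem shows that $\Gamma(q)$ and all the differences $\Gamma(b+1)-\Gamma(b)$ are $\gtrsim\tau/(\rho q)$. Also
$$(-1)^r=(-1)^q+2\sum_{b=0}^{q-1}(-1)^b\,\mathbf 1[r\le b].$$
So $(-1)^r$ is a linear combination of the functions $\varphi_b$ whose coefficients have absolute sum $\lesssim\rho q^2/\tau$. By (12), for every $v$,
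$$\sum_{(i,j)}\Big|\sum_l\alpha_{ijl}(-1)^{\langle v,\xi_l\rangle}\Big|\lesssim\epsilon\rho q^2s.$$

On the other hand, a cell with $h'$ omitted points has $\|\alpha_{ij\cdot}\|_2\ge w\sqrt{h'}\ge wh'/\sqrt h$. The selected columns contain at least $\kappa Dh/2$ omitted points. By (11), the average of the left side over $v$ is at least $s/(2\sqrt{3h})$.

Hence $\epsilon\rho q^2\sqrt h\gtrsim1$, which is a contradiction if $\epsilon_0$ is small enough. ∎

*Proof of Theorem 4.2.* By Theorem 4.1, it suffices to prove the lower bound $T(\rho,D)/\log^4(1/\epsilon)$, up to a constant, for every feasible pair $(\rho,D)$.

Apply the substitution (3) with $\lambda=\epsilon_0$, and round $D$ down. This loses only a constant factor in $T$. We may thus assume that $\epsilon\rho\le\epsilon_0$ and that $D$ is an integer.

If $D>k/4$, then $\rho^2>k/4$ and $T(\rho,D)\le4k\epsilon^{-2}+4m_\Delta$. This case is covered by Theorem 4.1. So assume $D\le k/4$.

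Let $h$ be the largest integer with $\epsilon\rho q^2\sqrt h\le\epsilon_0$. The value $h=1$ qualifies, and maximality gives
$$h\gtrsim(\epsilon\rho)^{-2}/\log^4(1/\epsilon).$$
Choose
$$w:=\max\Big\{1,\Big\lceil\frac{\Delta}{\epsilon\kappa Dh}\Big\rceil\Big\},\qquad K:=\min\Big\{\Big\lfloor\frac k{2D}\Big\rfloor,\ 1+\Big\lfloor\frac{\rho^zs}{m+21s}\Big\rfloor\Big\}.$$
All the hypotheses of Lemma 4.3 hold. Moreover, $s/w\asymp kDh$ and $m/w\gtrsim\min\{m,\ \epsilon^2DhM\}$. So every coreset has size
$$\gtrsim\min\Big\{\frac{\rho^zs}{w},\ \frac kD\cdot\frac{m+s}{w}\Big\}\gtrsim\min\Big\{kD\rho^zh,\ \ k^2h+k\min\Big\{\epsilon^2hM,\frac mD\Big\}\Big\}\gtrsim\frac{T(\rho,D)}{\log^4(1/\epsilon)}.\qquad∎$$
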